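# Reinforce, cap, rescale: A short proof of the regret bound for predictive policing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A police force that learns where to patrol sees only the crime that its patrols catch. Ensign et al. (2018) showed that $k$ officers can nevertheless be deployed over $d$ regions for $T$ days with regret $O(kd\sqrt{kT})$. Their proof passes through two proxy losses and a unary encoding, and then invokes a general theorem on combinatorial semi-bandits.

This paper gives a direct proof that relies on no outside regret bound. The algorithm adds what it catches to a table of scores, caps the scores and rescales them. Its analysis consists of three short lemmas and a telescoping sum, and the only analytic tool is $\ln u\le u-1$. The resulting bound, $4k\sqrt{dT\ln d}$, is smaller than the original and holds against adaptive adversaries.

**Keywords:** Partial monitoring, online learning, predictive policing, censored feedback

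## 1. Introduction

Systems that allocate a scarce resource often produce their own training data. Patrols are a prominent example: a region with no officers yields no discovered crime, however much takes place there.

The obvious policy is to send more officers wherever officers have been successful. Such policies can lock in their own mistakes (Ensign et al., 2017). We show that a small modification of the obvious policy has low regret, and that this is easier to prove directly than through a reduction to bandits.

**The problem.** We study the following task, in the model of Ensign et al. (2018).

**Definition 1 (Predictive Policing)** *On each of $T$ days, distribute $k$ officers among $d$ regions so as to miss as little crime as possible, observing only the crime that is caught.*

**Contributions.** Our main contribution is a short, self-contained proof of the $O(kd\sqrt{kT})$ regret bound, Theorem 6 of Ensign et al. (2018). Three observations make it short.

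- We may staff *any* $k$ positions and hand out credit optimistically. The proxy losses and the geometry of the action set then play no role.
- We add a constant $\eta^2$ to every score each day. One two-line estimate then does the work usually divided among an importance-weighted estimator, a variance bound and a concentration lemma.
- Reinforcement only raises scores. A single cap and a single rescaling therefore restore feasibility, and no Bregman projection is needed.

The same proof gives their bound for fully reported crime (their Theorem 7) without using any reports. An optional refinement lowers the regret to $4\sqrt{k(k+d)T\ln d}$.

## 2. Related Work

Ensign et al. (2018) obtain their bound from the mirror descent analysis of Audibert et al. (2014). The shortest route we know from the literature keeps their observable loss, treats it as a semi-bandit loss, and runs exponential weights or entropic mirror descent. This requires importance-weighted estimates, a second-order regret inequality and a second-moment calculation. Mirror descent also requires a projection. With a leaner encoding this route already gives the rate $O(k\sqrt{dT\log d})$, so the novelty of Theorem 5 is its algorithm and proof. However, the route controls only regret against a deployment fixed in advance. Competing with the best deployment in hindsight against an adaptive adversary takes a further layer of biased estimates and concentration (Auer et al., 2002; György et al., 2007; Neu, 2015).

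The same allocation problem appears in finance as the *dark pool* problem, where Ganchev et al. (2009) value allocations unit by unit, as we do. Agarwal et al. (2010) treat the adversarial case with varying budgets. They obtain regret $O(k\sqrt{T\log d})$ for fractional allocations and regret of order $T^{2/3}$ for integral ones. Laruelle et al. (2011) study a reinforcement rule for a stochastic version. Lugosi et al. (2017) apply exponential weights to inventory problems with censored demand, including a combinatorial one.

Our algorithm combines several known ideas. Reinforcing an action by its payoff goes back to Cross (1973) and Erev and Roth (1998). Algebraically, our reinforcement step is the Prod update (Cesa-Bianchi et al., 2007) applied to the biased reward estimate of Exp3.P (Auer et al., 2002), in which the importance weight cancels. The product $Q_s$ below is a supermartingale of the kind used for Exp3.P and by Neu (2015).

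The closest work in technique is that of Zimmert and Marinov (2024). For ordinary bandits with an oblivious adversary, they obtain $\tilde O(\sqrt T)$ regret from biased linear updates, and also from linear updates without importance weights. Capping appears, as an exact projection, in Warmuth and Kuzmin (2008) and Uchiya et al. (2010). Our sampling step is due to Madow (1949).

## 3. Background

In partial monitoring, on each day $t$ a learner picks an action $\mathbf a^t\in A$ and an adversary picks an outcome $\mathbf o^t$. The learner suffers a loss $L(\mathbf a^t,\mathbf o^t)$ but sees only a feedback signal $H(\mathbf a^t,\mathbf o^t)$. The adversary may be *adaptive*: $\mathbf o^t$ can depend on everything before day $t$, though not on the learner's fresh randomness that day. We write $E_t$ for expectation given the past and $\mathbf o^t$.

**Regret.** The (weak) regret is

$$R_T=\sum_{t=1}^T L(\mathbf a^t,\mathbf o^t)-\min_{\mathbf b\in A}\sum_{t=1}^T L(\mathbf b,\mathbf o^t).$$

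We bound $E[R_T]$, with the minimum inside the expectation. We take $T$ to be known. Otherwise, restarting on blocks of doubling length costs a constant factor.

## 4. The Predictive Policing Model

An action is a vector $\mathbf a$ of $d$ nonnegative integers with sum $k$. An outcome is a vector $\mathbf o$ of $d$ nonnegative amounts of crime, which need not be bounded or integral. We assume $d\ge2$, since otherwise the regret is zero. An officer can catch one unit of crime, so the loss and feedback are

$$L(\mathbf a,\mathbf o)=\sum_i\max(o_i-a_i,0),\qquad H(\mathbf a,\mathbf o)=\big(\min(a_i,o_i)\big)_{i=1}^d.$$

Let $G(\mathbf a,\mathbf o)=\sum_i\min(a_i,o_i)$ be the crime caught. Since $L+G=\sum_i o_i$ does not depend on the action,

$$R_T=\max_{\mathbf b\in A}\sum_t G(\mathbf b,\mathbf o^t)-\sum_t G(\mathbf a^t,\mathbf o^t).\tag{1}$$

## 5. A Unit-by-Unit Form of Predictive Policing

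A *post* is a pair $s=(i,j)$ with $1\le i\le d$ and $1\le j\le k$, thought of as the job of the $j$th officer in region $i$. Let $S$ be the set of all $kd$ posts. On a given day, the *value* of a post is

$$g_{(i,j)}=\min(j,o_i)-\min(j-1,o_i).$$

This is the length of $[j-1,j]\cap[0,o_i]$, so it lies in $[0,1]$ and is nonincreasing in $j$. An action $\mathbf b$ fills the $k$ posts $B=\{(i,j):j\le b_i\}$, and

$$G(\mathbf b,\mathbf o)=\sum_{s\in B}g_s.\tag{2}$$

**Staffing and credit.** Let $P$ be any set of $k$ posts. To *staff* $P$, play the action $\mathbf a$ in which $a_i$ is the number of posts of $P$ in region $i$. If $s=(i,j)$ is the $r$th of these in increasing order of $j$, give it *credit* $c_s=g_{(i,r)}$. Posts outside $P$ get credit $0$.

**Lemma 2** *The credits can be computed from the feedback, sum to $G(\mathbf a,\mathbf o)$, and satisfy $g_s\le c_s\le1$ for $s\in P$.*

**Proof** Since $r\le a_i$, replacing $o_i$ by the observed $\min(a_i,o_i)$ leaves $g_{(i,r)}$ unchanged. The sum is (2) applied to $\mathbf a$. Finally, $r\le j$ gives $g_{(i,j)}\le g_{(i,r)}\le 1$. ■

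## 6. A Reinforcement Algorithm for Predictive Policing

Fix $\eta>0$. The algorithm keeps a score $x_s\in(0,1]$ for each post, with $\sum_s x_s=k$. Initially $x_s=1/d$. Each day it does the following.

1. **Staff.** Lay half-open intervals of lengths $x_s$ end to end, in lexicographic order, to cover $[0,k)$. Draw $U$ uniformly from $[0,1)$, and staff the posts whose intervals contain $U,U+1,\dots,U+k-1$.
2. **Reinforce.** For every post, set $y_s=x_s+\eta c_s+\eta^2$.
3. **Cap and rescale.** Set $z_s=\min(y_s,1)$ and $Z=\sum_s z_s$. The next day's scores are $x'_s=kz_s/Z$.

No interval is longer than $1$, so step 1 staffs $k$ distinct posts, and it staffs $s$ with probability $x_s$. In step 3 we have $z_s\ge x_s$, so $Z\ge k$. The new scores therefore lie in $(0,1]$ and sum to $k$. A day takes $O(kd)$ arithmetic operations.

**An Illustration.** Take $d=3$, $k=2$ and $\eta=1/3$. If $U=1/2$ on the first day, we staff $(1,2)$ and $(3,1)$, which is the action $(1,0,1)$. Under the outcome $(1,2,0)$, post $(1,2)$ has value $0$. It still gets credit $1$, because its officer was alone in region 1 and caught the crime there. Its score rises to $7/9$ and the other five rise to $4/9$. None needs capping, and all are then multiplied by $2/3$.

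### 6.1. Bounding the regret

We show that step 2 makes each score grow at a rate set by the value of its post, while step 3 shrinks scores at a rate set by the crime we caught. Scores never exceed $1$, so no $k$ posts can be worth much more than what we caught.

**Lemma 3** *On every day and for every post, $E_t[x_s/y_s]\le e^{\eta^2-\eta g_s}$.*

**Proof** By Lemma 2, $y_s\le(1+\eta)(x_s+\eta)$ and $E_t[c_s+\eta]\ge g_sx_s+\eta\ge g_s(x_s+\eta)$. Hence

$$E_t\Big[\frac{x_s}{y_s}\Big]=1-E_t\Big[\frac{\eta(c_s+\eta)}{y_s}\Big]\le1-\frac{\eta g_s}{1+\eta}\le1-\eta g_s+\eta^2\le e^{\eta^2-\eta g_s}.\qquad■$$

**Lemma 4** *On every day and for every set $B$ of $k$ posts, $\sum_{s\in B}\ln(y_s/x'_s)\le\sum_{s\in S}y_s-k$.*

**Proof** We have $\ln(y_s/z_s)\le y_s-z_s$, because either $z_s=y_s$ or $z_s=1$. Also $\ln(z_s/x'_s)=\ln(Z/k)\le Z/k-1$. Summing over $B$, and using $y_s\ge z_s$ for the remaining posts,

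$$\sum_{s\in B}\ln\frac{y_s}{x'_s}\le\sum_{s\in S}(y_s-z_s)+Z-k=\sum_{s\in S}y_s-k.\qquad■$$

By Lemma 2, the right-hand side is

$$\sum_{s\in S}y_s-k=\eta\,G(\mathbf a,\mathbf o)+\eta^2kd.\tag{3}$$

**Summing over days.** Mark days by superscripts, and define for each post

$$Q_s=\prod_{t=1}^T e^{\eta g^t_s-\eta^2}\,\frac{x^t_s}{y^t_s}.$$

By Lemma 3 each factor has conditional expectation at most $1$, so $E[Q_s]\le1$.

Let $\mathbf b$ be a best action in hindsight, and let $B$ be the set of posts it fills. By (2) and telescoping,

$$\sum_{s\in B}\ln Q_s=\eta\sum_tG(\mathbf b,\mathbf o^t)-\eta^2kT-\sum_{s\in B}\ln\frac{x_s^{T+1}}{x_s^1}-\sum_t\sum_{s\in B}\ln\frac{y^t_s}{x^{t+1}_s}.$$

Here $x_s^{T+1}/x_s^1\le d$, and Lemma 4 and (3) bound the double sum. With (1), this gives, on every run,

$$\eta R_T\le k\ln d+\eta^2(k+kd)T+\sum_{s\in B}\ln Q_s.\tag{4}$$

Finally, $\ln Q_s\le\ln d+Q_s/d-1$, so

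$$\sum_{s\in B}\ln Q_s\le k\ln d+\frac1d\sum_{s\in S}Q_s-k.\tag{5}$$

The right-hand side does not involve the random set $B$, and its expectation is at most $k\ln d$. Thus

$$E[R_T]\le\frac{2k\ln d}{\eta}+2\eta kdT.$$

Balancing the two terms proves the main result.

**Theorem 5** *With $\eta=\sqrt{\ln d/(dT)}$, against every adaptive adversary,*

$$E[R_T]\le4k\sqrt{dT\ln d}\le4kd\sqrt T.$$

*In particular, predictive policing has minimax regret $O(kd\sqrt{kT})$.*

A tail bound comes with the proof. By Markov's inequality, $\sum_{s\in S}Q_s\le kd/\delta$ with probability at least $1-\delta$. On that event, (4) and (5), with $d/\delta$ in place of $d$ in (5), give $R_T\le4k\sqrt{dT\ln d}+(k/\eta)\ln(1/\delta)$.

### 6.2. The value of reported crime

When all crime is reported, so that the learner sees $\mathbf o^t$, Ensign et al. (2018) obtain regret $O(kd\sqrt{T\log k})$ (for $k\ge2$). Theorem 5 meets this bound while ignoring the reports. A refinement, which the main result does not need, shows how little reports can help a large force.

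The term $\eta^2kd$ in (3) pays one bonus per post. Small posts in the same region can share a bonus. In step 1, region $i$ occupies an interval of length $X_i=\sum_jx_{(i,j)}\le k$. Cut it, from the left, into *pieces* labeled $(i,1),\dots,(i,\lceil X_i\rceil)$, all of length $1$ except possibly the last. There are at most $k+d$ pieces in total.

Run steps 1 and 2 on the pieces in place of the posts, with their lengths as scores. This rounds each $X_i$ randomly to a neighboring integer, as in Agarwal et al. (2010). Let $\rho_p\ge1$ be the factor by which step 2 multiplies the score of piece $p$. Let $\alpha_{sp}$ be the fraction of the interval of post $s$ that lies in $p$. Set

$$y_s=x_s\sum_p\alpha_{sp}\rho_p,$$

and apply step 3 to the posts as before. Since $y_s\ge x_s$, the scores remain feasible, and Lemma 4 is unaffected. The posts gain as much in total as the pieces do, so (3) becomes

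$$\sum_{s\in S}y_s-k\le\eta\,G(\mathbf a,\mathbf o)+\eta^2(k+d).$$

It remains to check Lemma 3. Its proof applies to pieces and gives $E_t[1/\rho_p]\le e^{\eta^2-\eta g_p}$. The first $j$ posts of a region have total length at most $j$. So post $s=(i,j)$ meets only pieces $p=(i,m)$ with $m\le j$, and these have $g_p\ge g_s$. The weights $\alpha_{sp}$ sum to $1$ over $p$ and are fixed before $U$ is drawn. Convexity of $1/u$ therefore yields

$$E_t[x_s/y_s]\le\sum_p\alpha_{sp}E_t[1/\rho_p]\le e^{\eta^2-\eta g_s}.$$

Hence $E[Q_s]\le 1$ still holds, and so does (4) with $k+d$ in place of $kd$. This gives $E[R_T]\le2k\ln d/\eta+2\eta(k+d)T$, and we conclude the following.

**Theorem 6** *With $\eta=\sqrt{k\ln d/((k+d)T)}$, the refined algorithm satisfies $E[R_T]\le4\sqrt{k(k+d)T\ln d}$ against every adaptive adversary.*

For comparison, take the standard lower-bound example in which a fair coin places $k$ crimes in region 1 or region 2 each day. Any learner, even with full reports, catches at most $kT/2$ in expectation. The better of the two regions contains $kT/2+\Omega(k\sqrt T)$ crimes in expectation, and a fixed action catches them all. So when $k\ge d$, reports can reduce the minimax regret by at most a factor $O(\sqrt{\log d})$.

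## 7. Discussion

The algorithm is itself a feedback loop, since success at a post makes the post more likely to be staffed. Two devices keep the loop under control. The cap stops a post from claiming more than one officer. The bonus $\eta^2$ lets a valuable post grow at essentially its proper rate, however rarely it is staffed. Whether the factor $\sqrt{\ln d}$ in Theorem 6 is needed for all $k$ and $d$ is not settled here.

These guarantees concern uncaught crime in a stylized model. They say nothing about the fairness of the resulting deployments, or about how crime would have responded to different ones.
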